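# Computing the Leakage of Labelled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler that knows a secret can encode it in the labels emitted by a Markov decision process (MDP). We show that two measures of how much can be leaked in this way are computable, for all finite MDPs with rational probabilities and for strategies that see the whole history. First, the largest mutual information between a secret and the first $n$ labels is $\lambda n+O(\log n)$. The rate $\lambda$ can be approximated to any precision, and whether it is positive is decidable in polynomial time. Second, one can compute how many strategies can be pairwise at distance one, including whether this number is unbounded. This holds for both the total variation distance and the probabilistic bisimilarity distance. For total variation, it is the number of secrets that can be transmitted with error probability zero.

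## 1 Introduction

Suppose that the observable behaviour of a system depends on a secret. How much of the secret can an observer learn? Equivalence checking says whether anything can be learnt, but it does not separate a harmless leak from one that reveals an arbitrarily long key.

For *labelled Markov chains* (LMCs), two standard measures of inequivalence are the total variation distance $d_{tv}$ and the probabilistic bisimilarity distance $d_{pb}$ [8]. For both, distance zero and distance one are decidable in polynomial time [6, 19]. Total variation distance one means that a single infinite trace almost surely identifies the chain that emitted it.

Motivated by anonymity, Kiefer and Tang [14] studied such questions for *labelled Markov decision processes*, where a strategy resolves nondeterministic choices. They showed that one can decide in polynomial time whether some memoryless strategy makes two MDPs inequivalent. They later treated bisimilarity under general strategies [15, 16]. General strategies easily lead to undecidability: making two MDPs trace equivalent is undecidable [10], and so is bringing their bisimilarity distance below a threshold [16].

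In this paper we ask how much a malicious scheduler can leak. The scheduler knows the secret and the entire history, and the observer sees one label per step. For an initial state $s$ we consider the following quantities.

- The *leakage* $I_n(s)$ is the supremum of the mutual information between a random secret, which selects the strategy, and the first $n$ labels.
- The *distance-one capacity* $\mathrm{cap}_d(s)$, for $d\in\{d_{tv},d_{pb}\}$, is the supremum of all $k$ such that some $k$ strategies, started in $s$, are pairwise at distance one.

Neither quantity bounds the other. If the scheduler only chooses when to leave an $a$-labelled loop for a $b$-labelled sink, then $I_n(s)=\log n$ and the capacity is infinite. If an initial coin toss leads either to a sink or to a part where the scheduler chooses all labels, then the leakage is linear and the capacity is one.

Mestel [17] proved that the min-entropy leakage of deterministic transducers is either linear or at most logarithmic, and distinguished the two cases in polynomial time. Biondi et al. [3] used end components to analyse the maximal entropy of processes whose states are visible. In our setting the system is probabilistic and its states are hidden from the observer.

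In information-theoretic terms, an MDP is a finite-state channel whose sender sees the state. Under a connectivity assumption, Shemuel, Sabag and Permuter [18] give a multi-letter capacity formula and computable lower bounds for such channels. Zero-error rates have been studied when both ends see the state [20]. When neither does, capacity is uncomputable [9]. We make no connectivity assumption, and to our knowledge the results in Table 1 are new.

| Problem | Result |
|---|---|
| Growth of $I_n(s)$ | $\lambda(s)\,n+O(\log n)$ |
| Is $\lambda(s)>0$? | in P |
| Value of $\lambda(s)$ | approximable to any precision |
| Value of $\mathrm{cap}_d(s)\in\mathbb N\cup\{\infty\}$ | computable |
| Is $\mathrm{cap}_d(s)=\infty$? | decidable and EXPTIME-hard |

*Table 1. Results for finite MDPs under general strategies. The last two rows hold for both distances.*

In Section 3 we show that inside an end component the scheduler has either no observable influence or enough to separate any number of secrets. Section 4 derives the results on leakage. Section 5 reduces the capacity to a combinatorial problem about populations, which we solve with a theorem of Colcombet, Fijalkow and Ohlmann [7]. Section 6 lists open questions. The proof of one auxiliary lemma is in the appendix.

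## 2 Preliminaries

Logarithms are binary. We write $H$ for entropy and $I$ for mutual information. An $\mathbb N$-valued random variable $G$ satisfies $H(G)\le \mathbb EG+1$, as unary coding shows.

An *LMC* $\langle S,L,\tau,\ell\rangle$ has countably many states, finitely many labels, a labelling $\ell:S\to L$, and a finitely supported successor distribution $\tau(x)$ for each state $x$. For a finitely supported row vector $\mu$ and $a\in L$, put $\mu M(a)=\sum_{x:\ell(x)=a}\mu(x)\tau(x)$. Let $\Pr_x$ be the distribution on $L^\omega$ of the trace from $x$. States of different LMCs are compared in the disjoint union.

We have $d_{tv}(x,y)=\sup_B|\Pr_x(B)-\Pr_y(B)|$, which is one exactly when the two measures are mutually singular. The distance $d_{pb}$ is the least fixed point of
$$\Delta(e)(x,y)=\begin{cases}1&\text{if }\ell(x)\ne\ell(y),\\ \min_\omega\sum_{x',y'}\omega(x',y')\,e(x',y')&\text{otherwise,}\end{cases}$$
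where $\omega$ ranges over the couplings of $\tau(x)$ and $\tau(y)$. By finite branching, $d_{pb}$ is the increasing limit of $d_n:=\Delta^n(0)$. Both distances are pseudometrics. Throughout, $d$ denotes either of them.

To treat them together, we define the *$n$-step behaviour* $b_n(x)$ of a state and extend $b_n$ linearly to vectors.

- For $d_{tv}$, it is the distribution of the first $n$ labels.
- For $d_{pb}$, $b_0(x)$ is a fixed point mass, and $b_{n+1}(x)$ is the point mass on the pair $(\ell(x),b_n(\tau(x)))$. By induction, $b_n(x)=b_n(y)$ if and only if $d_n(x,y)=0$.

Write $\mu\approx\nu$ if $b_n(\mu)=b_n(\nu)$ for all $n$. For states this means distance zero. We use three facts. The first two follow from the definitions, and the third is classical.

- **(B1)** The behaviour $b_{n+1}(x)$ is determined by $\ell(x)$ and $b_n(\tau(x))$.
- **(B2)** Both $b_n(\mu)$ and $b_n(\mu M(a))$ are images of $b_{n+1}(\mu)$ under linear maps that do not depend on the LMC.
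- **(B3)** In an LMC with $N$ states, $\mu\approx\nu$ if and only if $b_N(\mu)=b_N(\nu)$. This is decidable in polynomial time.

Call $(x',y')$ *jointly reachable* from $(x,y)$ if there are positive-probability paths from $x$ to $x'$ and from $y$ to $y'$ with the same label sequence.

**Lemma 1.**

1. *If $\ell(x)=\ell(y)$, then $d(x,y)=1$ if and only if $d(x',y')=1$ for all successors $x'$ of $x$ and $y'$ of $y$.*
2. *Let $U$ be a set of states that is closed under successors and is reached almost surely from $x$ and from $y$. If all jointly reachable pairs in $U\times U$ have distance one, then $d(x,y)=1$.*
3. *If a single infinite trace has positive probability from both $x$ and $y$, then $d(x,y)<1$.*

We fix an *MDP* $\mathcal D=\langle S,\mathcal A,L,\varphi,\ell\rangle$ with finitely many states and actions. Each state $u$ has at least one available action $\mathsf m$, with a rational successor distribution $\varphi(u,\mathsf m)$. A *strategy* $\alpha$ maps each path $s_0\mathsf m_0s_1\cdots s_n$ to a distribution on the actions available in $s_n$. It induces an LMC $\mathcal D(\alpha)$ on paths, each labelled like its last state. We write $(u,\alpha)$ for the path $u$ of length zero in this LMC.

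A memoryless deterministic (MD) strategy $\sigma$ maps states to actions. We then regard $\mathcal D(\sigma)$ as an LMC on $S$, with matrices $M_\sigma(a)$.

Let $Y_n=\ell(s_0)\cdots\ell(s_{n-1})$. Then $I_n(s)$ is the supremum of $I(X;Y_n)$, where $X$ has finite range and the run starts in $s$ under a strategy $\alpha_X$. Further, $\mathrm{cap}_d(s)$ is the supremum of all $k$ for which there are $\alpha_1,\dots,\alpha_k$ with $d((s,\alpha_i),(s,\alpha_j))=1$ for all $i\ne j$.

An *end component* is a nonempty set of states, each with a nonempty set of actions, that is closed and strongly connected under these actions. The maximal ones (MECs) are disjoint and computable in polynomial time. We call their actions *internal*. A run *ends in* a MEC if it eventually uses only actions of that MEC. We use the following standard facts [1, 2].

- There is a computable constant $\kappa$ with two properties. Under every strategy, the expected number of non-internal steps is at most $\kappa$. Inside a MEC, any state can be reached from any other by an MD strategy in expected time at most $\kappa$.
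- Given a reward for each MEC, some MD strategy maximises the expected reward of the MEC in which the run ends. The optimum is given by a linear program.

## 3 Rigid and Flexible End Components

In this section we determine what a scheduler can do without leaving a MEC. Call an MD strategy *internal* if it picks internal actions in all MEC states, and fix one such strategy $\sigma_0$.

A MEC $E$ is *rigid* if
$$\varphi(u,\mathsf m)\approx\varphi(u,\sigma_0(u))\quad\text{in }\mathcal D(\sigma_0)$$
for all $u\in E$ and all internal actions $\mathsf m$ of $u$. Otherwise it is *flexible*. We apply the same words to its states. The classification depends on $d$, and by (B3) it is computable in polynomial time. The idea of switching a single action in a fixed strategy comes from [14].

**Lemma 2.** *If $u$ is rigid and $\alpha$ uses only internal actions from $u$, then $(u,\alpha)\approx(u,\sigma_0)$.*

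*Proof.* We show by induction on $n$ that the $n$-step behaviours agree, for all such $u$ and $\alpha$. By the induction hypothesis, every successor has the same $n$-step behaviour as in $\mathcal D(\sigma_0)$. By rigidity, every internal action, and hence every mixture of them, gives a successor distribution with behaviour $b_n(\varphi(u,\sigma_0(u)))$. Now apply (B1). ∎

A *schedule* is a finite sequence $g=\sigma_1\cdots\sigma_r$ of internal MD strategies, played one per step. It determines $r$-step behaviours, denoted $b^g$. Put $M_g(a_1\cdots a_r)=M_{\sigma_1}(a_1)\cdots M_{\sigma_r}(a_r)$. By (B2), for every $w\in L^r$,
$$b^h(\mu M_g(w))\ \text{ is a linear function of }\ b^{gh}(\mu),\tag{1}$$
and this function depends only on $w$ and the length of $h$.

**Lemma 3.** *For every $k$ there are nonempty schedules $g_1,\dots,g_k$ of equal length such that $b^{g_i}(\mu)\ne b^{g_j}(\nu)$ whenever $i\ne j$, $\mu$ is a distribution on flexible states, and $\nu$ is a distribution on MEC states. They can be computed.*

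*Proof.* We first claim that for every nonzero vector $\mu\ge0$ on flexible states there are schedules $h,h'$ of equal length with $b^h(\mu)\ne b^{h'}(\mu)$.

Take a flexible MEC that meets the support of $\mu$, and let $u,\mathsf m$ witness its flexibility. By strong connectivity there are a schedule $f$ and a word $w$ with $(\mu M_f(w))(u)>0$. Let $\sigma$ agree with $\sigma_0$ except that $\sigma(u)=\mathsf m$. The vectors $\mu M_{f\sigma}(w\ell(u))$ and $\mu M_{f\sigma_0}(w\ell(u))$ differ by a nonzero multiple of $\varphi(u,\mathsf m)-\varphi(u,\sigma_0(u))$. By (B3) and (1), the schedules $f\sigma\sigma_0^{|S|}$ and $f\sigma_0\sigma_0^{|S|}$ prove the claim.

Now start with $g_1=\dots=g_k=\sigma_0$. For $i\ne j$ consider the vector space
$$K_{ij}=\{(\mu,\nu): b^{g_i}(\mu)=b^{g_j}(\nu)\},$$
where $\mu$ and $\nu$ range over real vectors on flexible states and on MEC states, respectively. By (B2), extending all schedules by equally many steps can only shrink these spaces.

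Suppose that $K_{ij}$ contains a pair $(\mu,\nu)$ of distributions. This can be checked by linear programming. Choose $w$ with $\mu':=\mu M_{g_i}(w)\ne0$, and apply the claim to $\mu'$. One of the two resulting schedules, say $h$ of length $n$, satisfies
$$b^h(\mu')\ne b^{\sigma_0^n}(\nu M_{g_j}(w)).$$
Append $h$ to $g_i$ and $\sigma_0^n$ to all other schedules. By (1), the pair $(\mu,\nu)$ leaves $K_{ij}$. So $\sum_{i\ne j}\dim K_{ij}$ decreases, and the process terminates. ∎

Repeating these schedules amplifies the difference. For LMCs, such amplification appears in [6, 13]. Let $r$ be the common length, and let $\gamma_i^t$ be the strategy that plays $g_ig_ig_i\cdots$ with the first $t$ entries omitted.

**Proposition 4.** *Let $u$ be flexible, let $v$ be a MEC state, and let $i\ne j$. Then $d((u,\gamma_i^t),(v,\gamma_j^t))=1$ for all $t$.*

*Proof.* By Lemma 1(1) and periodicity, it suffices to consider $t=0$.

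For $d_{tv}$, let $\mu,\nu$ be as in Lemma 3. Let $P,P'$ be the trace distributions from $\mu$ under $\gamma_i^0$ and from $\nu$ under $\gamma_j^0$, and put
$$A_m(\mu,\nu)=\sum_{w\in L^{mr}}\sqrt{P(wL^\omega)\,P'(wL^\omega)}.$$
Lemma 3 and the Cauchy–Schwarz inequality give $A_1<1$. By compactness, $A_1\le1-\varepsilon$ for some $\varepsilon>0$ and all $\mu,\nu$. Conditioning on the first $r$ labels gives another pair of the same kind, so $A_m\le(1-\varepsilon)^m$. Since $\min(x,y)\le\sqrt{xy}$, we get $1-d_{tv}\le A_m\to0$.

For $d_{pb}$, let $e$ be the maximum of $1-d_{pb}$ over the pairs in the statement with $t=0$. By induction on $n\le r$, using the definition of $\Delta$, the pairs with $t=r-n$ satisfy $1-d_{pb}\le e\,(1-d_n)$. By Lemma 3, $d_r\ge\varepsilon>0$ on the finitely many pairs with $t=0$. Hence $e\le e(1-\varepsilon)$, and so $e=0$. ∎

## 4 The Leakage Rate

In this section we determine $I_n(s)$ up to a logarithmic term. Here rigidity and flexibility refer to $d_{tv}$.

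An *encoder* in a MEC $E$ is a random variable $X$ of finite range that selects an initial state in $E$ and a strategy using only internal actions. Let $J_n^E$ be the supremum of $I(X;Y_n)$ over all encoders. Strategies may use private coins in this section, since the resulting path distribution is also induced by an ordinary strategy.

Let $Y'$ consist of the $m$ labels after $Y_n$, and let $\rho$ be the path up to $s_n$. Conditioned on $Y_n$, the pair $(X,\rho)$ is again an encoder. Therefore
$$I(X;Y_{n+m})\le I(X;Y_n)+I(X,\rho;Y'\mid Y_n)\le J_n^E+J_m^E.$$
By subadditivity, we can define
$$\lambda_E:=\lim_n J_n^E/n=\inf_nJ_n^E/n\le\log|L|.$$

The next lemma gives a bound in the opposite direction. It adapts the classical concatenation argument for finite-state channels [11] to blocks of random length.

**Lemma 5.** *Let $X$ be an encoder in $E$. Let $T\le n$ be a stopping time, where the decision to stop may depend on $X$, the path so far, and private coins. Then*
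$$I(X;Y_T)\le\lambda_E(\mathbb ET+\kappa)+H(T)+\kappa+1.$$

*Proof.* Take independent copies $\bar X=(X_1,\dots,X_m)$ of $X$, and define a new encoder as follows. For $j=1,\dots,m$, first steer to the initial state selected by $X_j$. This takes $G_j$ steps, with conditional expectation at most $\kappa$. Then follow the strategy and stopping rule of $X_j$. This takes $T_j$ steps and emits a word $V_j$. The pairs $(X_j,V_j)$ are independent copies of $(X,Y_T)$.

Let $\Gamma$ be the list of all $G_j$ and $T_j$, and let $Z$ be their sum. Fix $\varepsilon>0$ and put $N=\lceil m(\mathbb ET+\kappa+\varepsilon)\rceil$. Given the earlier blocks, $G_j+T_j$ has mean at most $\mathbb ET+\kappa$ and bounded variance. Chebyshev's inequality for martingales gives $\Pr(Z>N)\to0$ as $m\to\infty$.

If $Z\le N$, then $Y_N$ and $\Gamma$ determine $\bar V=(V_1,\dots,V_m)$. Hence
$$\begin{aligned}m\,I(X;Y_T)=I(\bar X;\bar V)&\le I(\bar X;Y_N)+H(\Gamma)+H(\bar V\mid Y_N,\Gamma)\\&\le J_N^E+m\,(H(T)+\kappa+1)+\Pr(Z>N)\,mn\log|L|.\end{aligned}$$
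Divide by $m$, let $m\to\infty$, and then let $\varepsilon\to0$. ∎

**Lemma 6.** *The number $\lambda_E$ can be approximated to any precision. It is positive if and only if $E$ is flexible.*

*Proof.* Lemma 5 with $T=n$ gives
$$0\le J_n^E/n-\lambda_E\le(\kappa\log|L|+\kappa+1)/n.$$
Over $n$ steps, every strategy is a mixture of finitely many deterministic ones. So $J_n^E$ is the capacity of a finite channel with rational probabilities, whose inputs are the pairs of a state and a deterministic $n$-step strategy. This capacity can be approximated to any precision, which proves the first claim.

If $E$ is rigid, then by Lemma 2 the word $Y_n$ depends on $X$ only through the initial state. So $J_n^E\le\log|S|$ and $\lambda_E=0$.

If $E$ is flexible, take $g_1,g_2$ from Lemma 3, of length $r$. Choose one of them with a fair coin and play it from an initial distribution $\mu$ on $E$. The mutual information between the coin and the $r$ labels is positive and continuous in $\mu$. By compactness it is at least some $\delta>0$.

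Now play $m$ blocks with independent coins. Given the labels of the earlier blocks, the next coin is fair and independent of the current state. By the chain rule, $J_{mr}^E\ge m\delta$, so $\lambda_E>0$. ∎

We combine the components by defining
$$\lambda(s)=\max_\alpha\sum_E\lambda_E\cdot\Pr(\text{the run from $s$ under $\alpha$ ends in }E).$$

**Theorem 7.** *We have*
$$\lambda(s)\,n-O(1)\ \le\ I_n(s)\ \le\ \lambda(s)\,n+O(\log n),$$
*with constants depending only on $\mathcal D$. The rate $\lambda(s)$ can be approximated to any precision. It is positive if and only if a flexible MEC is reachable from $s$, which is decidable in polynomial time.*

*Proof.* Changing each $\lambda_E$ by at most $\varepsilon$ changes $\lambda(s)$ by at most $\varepsilon$. So the claims about $\lambda(s)$ follow from Lemma 6. It remains to prove the two bounds.

*Upper bound.* Fix $X$ and the strategies $\alpha_X$. Cut the first $n$ steps into segments, ending a segment after each non-internal step. The expected number of segments is at most $\kappa+1$.

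Record segment $j$ as $R_j=(u_j,V_j,a_j)$. Here $u_j$ is its first state, $V_j$ is the word emitted in its $T_j$ internal steps, and $a_j$ is the label emitted in its non-internal step, or a blank if there is none. Records after the last segment are blank. The records determine $Y_n$, and $R_1,\dots,R_{j-1}$ determine whether segment $j$ exists.

Condition on $R_1,\dots,R_{j-1}$ and on $u_j$. If $u_j$ lies in no MEC, then $V_j$ is empty. Suppose that $u_j$ lies in the MEC $E$. Then $X$, together with the path up to $u_j$, is an encoder in $E$. Drawing a non-internal action or reaching time $n$ is a stopping rule. By Lemma 5, the conditional mutual information between $X$ and $V_j$ is at most
$$\lambda_E\,\mathbb E[T_j\mid R_1,\dots,R_{j-1},u_j]+\log(n+1)+O(1).$$
The entries $u_j$ and $a_j$ contribute $O(1)$ bits. Also $\lambda_E\le\lambda(u)$ for all $u\in E$. Summing by the chain rule, we obtain
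$$I(X;Y_n)\le\sum_{t<n}\mathbb E\,\lambda(s_t)+(\kappa+1)\big(\log(n+1)+O(1)\big).$$
By definition, $\lambda(u)\ge\sum_v\varphi(u,\mathsf m)(v)\,\lambda(v)$ for every available action $\mathsf m$. Hence $\mathbb E\,\lambda(s_t)\le\lambda(s)$ for all $t$, and the upper bound follows.

*Lower bound.* For each MEC $E$ choose an encoder $X_E$ that achieves at least $\lambda_En-1$ bits in $n$ steps. Choose them independently, and let $X=(X_E)_E$.

Play an MD strategy attaining $\lambda(s)$ until the run enters a bottom strongly connected component of the induced chain. Let $E^*$ be the MEC containing that component; it is independent of $X$. Steer to the initial state selected by $X_{E^*}$, and let $T$ be the total time spent so far. Then $\mathbb ET=O(1)$. Finally, run this encoder for $n$ steps, emitting a word $V$.

At most $T$ letters of $V$ lie outside $Y_n$. Therefore
$$\lambda(s)\,n-1\le I(X;V\mid E^*)\le I(X;Y_n)+H(T,E^*)+\mathbb ET\cdot\log|L|\le I_n(s)+O(1).\qquad∎$$

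The first example in Section 1 shows that the logarithmic term is necessary.

## 5 The Distance-One Capacity

In this section we compute $\mathrm{cap}_d(s)$ for both distances. By Proposition 4, runs that reach a flexible state can be separated from all runs that settle in MECs. We will show that the remaining runs may be assumed to commit to $\sigma_0$ in a rigid MEC. The only constraint is then that runs of different strategies with the same labels must not commit to states at distance less than one.

Extend $\mathcal D$ to an MDP $\mathcal D^+$ as follows. For each rigid state $u$, add a *committed* copy $\bar u$ with the same label. It has one action, which leads to $\bar v$ with probability $\varphi(u,\sigma_0(u))(v)$. Give $u$ an additional action $\mathsf{commit}$ with this same distribution. A state is *terminal* if it is committed or flexible.

Let $Q$ consist of all sets of non-flexible states of $\mathcal D^+$, including the empty set. For $A\in Q$, $a\in L$ and an MD strategy $\sigma$ of $\mathcal D^+$, put
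$$A\cdot(a,\sigma)=\{v\text{ non-flexible}:\varphi(u,\sigma(u))(v)>0\text{ for some }u\in A\text{ with }\ell(u)=a\}.$$

A *position* is a tuple $p=(A_1,\dots,A_k)\in Q^k$. Intuitively, $A_i$ contains the states that are possible under the $i$th strategy after the labels seen so far. An *$a$-step* chooses MD strategies $\sigma_1,\dots,\sigma_k$ and leads to $p'=(A_i\cdot(a,\sigma_i))_i$.

A *pointed position* is a triple $(p,i,u)$ where $u\in A_i$ or $u$ is flexible. For $u\in A_i$, a *pointed step* from $(p,i,u)$ to $(p',i,v)$ is an $\ell(u)$-step from $p$ to $p'$ with $\varphi(u,\sigma_i(u))(v)>0$.

A set $W$ of positions is *good* if every $p=(A_1,\dots,A_k)\in W$ satisfies the following conditions.

- **(G1)** If $\bar u\in A_i$, $\bar v\in A_j$ and $i\ne j$, then $d(u,v)=1$ in $\mathcal D(\sigma_0)$.
- **(G2)** For each $a\in L$, some $a$-step leads from $p$ into $W$.
- **(G3)** For each $i$ and each $u\in A_i$, some possibly empty sequence of pointed steps within $W$ leads from $(p,i,u)$ to a pointed position whose state is terminal.

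Call $p$ *winning* if there are strategies $\alpha_1,\dots,\alpha_k$ of $\mathcal D^+$ with $d((u,\alpha_i),(v,\alpha_j))=1$ for all $i\ne j$, $u\in A_i$ and $v\in A_j$.

**Lemma 8.** *The set $\mathrm{Win}$ of winning positions is good.*

*Proof.* Condition (G1) holds because committed states offer no choice.

Let $\alpha_1,\dots,\alpha_k$ witness $p\in\mathrm{Win}$. For each $u\in A_i$, let $\sigma_i(u)$ be any action in the support of $\alpha_i(u)$. Consider the resulting $a$-step to $p'=(A_i')_i$. For each $v\in A_i'$, choose any predecessor $u\in A_i$ with label $a$, and play from $v$ as $\alpha_i$ does after the path $u\,\sigma_i(u)\,v$. By Lemma 1(1), these strategies witness $p'\in\mathrm{Win}$. This proves (G2).

The actions and predecessors were arbitrary, so induction gives more:

> (∗) Every positive-probability path of $\alpha_i$ from $u\in A_i$, up to its first terminal state, can be followed by pointed steps within $\mathrm{Win}$ that use the same actions at the pointed state.

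Suppose that (G3) fails at $(p,i,u)$. Consider the finite graph of pointed positions reachable from $(p,i,u)$ within $\mathrm{Win}$. None of its states is terminal, and by (G2) every vertex has a successor. Let $C$ be a bottom strongly connected component of this graph.

Take the pointed states in $C$, together with the actions used at them by the steps of the graph. They form an end component: strong connectivity is inherited from $C$, and every successor of such an action gives another step, which stays in $C$. Since no terminal state occurs, this end component lies in a rigid MEC of $\mathcal D$.

Take $(p',i,u')\in C$ and witnesses $\alpha'_1,\dots,\alpha'_k$ for $p'$. By (∗), the strategy $\alpha'_i$ uses only internal actions from $u'$. Change $\alpha'_i$, on paths starting in $u'$ only, so that it commits immediately. By Lemma 2, the new behaviour is at distance zero from the old one, so the strategies still witness $p'\in\mathrm{Win}$. Now (∗) gives a pointed step from $(p',i,u')$ to a committed state, a contradiction. ∎

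For $s\in S$, let $A_s=\emptyset$ if $s$ is flexible, and $A_s=\{s\}$ otherwise. The converse uses the usual support-based approach to almost-sure reachability under partial observation [5].

**Lemma 9.** *If $(A_{s_1},\dots,A_{s_k})$ belongs to a good set $W\subseteq Q^k$, then there are deterministic finite-memory strategies $\alpha_1,\dots,\alpha_k$ of $\mathcal D$ such that the states $(s_i,\alpha_i)$ are pairwise at distance one.*

*Proof.* We construct deterministic strategies of $\mathcal D^+$. They yield strategies of $\mathcal D$ with the same behaviour, which remember whether they have committed.

If $\alpha_i$ first visits a flexible state at time $t$, it plays $\gamma_i^t$ from then on. Until then, all strategies follow a common plan that depends only on the labels. The plan maintains a position in $W$, initially $(A_{s_1},\dots,A_{s_k})$. On reading the current label $a$, it selects an $a$-step into $W$, and $\alpha_i$ plays the component $\sigma_i$ of that step. Thus $A_i$ is always the set of non-flexible states that $\alpha_i$ can reach with the labels read so far.

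Let $N\ge1$ bound the lengths of the sequences needed in (G3). The plan works in rounds. A round starting in $(A_1,\dots,A_k)$ has one phase of $N$ steps for each pair $(i,u)$ with $u\in A_i$.

At the start of the phase for $(i,u)$, let $w$ be the word read so far in this round. If $\alpha_i$ can get from $u$ to a non-flexible state while emitting $w$, pick one such state $v$. It belongs to the $i$th component of the current position. Follow its sequence from (G3) for as long as the labels agree with that sequence. Choose all other steps, including those after all components have become empty, by (G2). This plan needs only finite memory.

We claim that from each $u\in A_i$, a terminal state is reached during the round with positive probability. Take any positive-probability path from $u$ up to the start of the phase for $(i,u)$. If it ends in a flexible state, we are done. Otherwise the plan picks a state $v$ for its word $w$. There is a positive-probability path from $u$ to $v$ emitting $w$, and it can be continued along the sequence from (G3).

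Rounds have bounded length, so these probabilities have a positive lower bound. Hence each $\alpha_i$ almost surely reaches the terminal states, and it never leaves them.

Let $i\ne j$, and consider a pair of terminal states jointly reached under $\alpha_i$ and $\alpha_j$ at time $t$.

- If both are committed, they have distance one by (G1).
- If both are flexible, they have distance one by Proposition 4.
- If the first is flexible and the second is $\bar v$, then $\bar v\approx(v,\gamma_j^t)$ by Lemma 2, and Proposition 4 applies again. The remaining case is symmetric.

Lemma 1(2) completes the proof. ∎

For a given $k$, Lemmas 8 and 9 reduce the question to a finite fixed-point computation. The case $k=2$ includes the distance-one problem for general strategies raised in [16]. But trying $k=2,3,\dots$ does not terminate if the capacity is infinite, so we must treat all $k$ at once.

Up to permutation, a position is a vector $x\in\mathbb N^Q$ that counts its components. We think of these components as tokens. An *ideal* is a set $\{x:x\le y\}$ with $y\in(\mathbb N\cup\{\omega\})^Q$. We represent downward-closed sets as finite unions of ideals. Such a representation can be computed from a Presburger definition, because inclusion of an ideal is then decidable [7, Lemma 3.3].

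For a finite set $P$, a *flow* $f\in\mathbb N^{P\times P}$ leads from the vector $(\sum_{q'}f(q,q'))_q$ to the vector $\mathrm{post}(f)=(\sum_qf(q,q'))_{q'}$. We use the solution of the *sequential flow problem*.

**Theorem 10** (Colcombet, Fijalkow and Ohlmann [7, Problem 3.4 and Section 6]). *Given downward-closed sets $\mathcal F\subseteq\mathbb N^{P\times P}$ and $F\subseteq\mathbb N^P$, one can compute the downward-closed set $\mathrm{Pre}^*(\mathcal F,F)$ of vectors from which a finite sequence of flows in $\mathcal F$ leads into $F$.*

For $W\subseteq\mathbb N^Q$, let $\Phi(W)$ be the set of those $x\in W$ that satisfy (G1)–(G3) with respect to $W$. The operator $\Phi$ is monotone.

**Lemma 11.** *If $W$ is downward closed, then so is $\Phi(W)$, and it can be computed from $W$.*

*Proof.* Deleting an unpointed component from all positions of a sequence of steps within $W$ gives another such sequence. Deletion also preserves (G1). Hence $\Phi(W)$ is downward closed, and it suffices to define it in Presburger arithmetic.

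Condition (G1) is definable because distance one in the finite LMC $\mathcal D(\sigma_0)$ is decidable [6, 19].

Call $(A,A\cdot(a,\sigma))$ an *$a$-edge*. Condition (G2) says that, for each $a$, some flow supported on $a$-edges leads from $x$ into $W$. This is definable too.

For (G3), let $S^+$ be the state set of $\mathcal D^+$, and let $P=Q\cup(Q\times S^+)$. A token on $(A,u)$ represents the pointed component. Add an $a$-edge from $(A,u)$ to $(A\cdot(a,\sigma),v)$ whenever $u\in A$, $\ell(u)=a$ and $\varphi(u,\sigma(u))(v)>0$.

Let $\mathcal F$ consist of the flows $f$ that are supported on the $a$-edges for a single label $a$, and for which $\mathrm{post}(f)$ lies in $W$ after forgetting the pointed states. Let $F$ consist of the vectors with no token on any $(B,v)$ with $v$ non-terminal. Both sets are downward closed and Presburger definable.

Flows preserve the number of pointed tokens. From a vector with exactly one pointed token, sequences of flows in $\mathcal F$ therefore correspond exactly to sequences of pointed steps within $W$. Writing $\mathbf e_q$ for unit vectors, a vector $x\in W$ satisfies (G3) if and only if
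$$x-\mathbf e_A+\mathbf e_{(A,u)}\in\mathrm{Pre}^*(\mathcal F,F)\quad\text{whenever }x(A)\ge1\text{ and }u\in A.$$
By Theorem 10, this condition is effectively Presburger definable. ∎

We now iterate $\Phi$, following the scheme of [7].

**Theorem 12.** *For both $d=d_{tv}$ and $d=d_{pb}$, one can compute $\mathrm{cap}_d(s)\in\mathbb N\cup\{\infty\}$. For each finite $k\le\mathrm{cap}_d(s)$, one can compute $k$ deterministic finite-memory strategies that are pairwise at distance one from $s$.*

*Proof.* Let $W_0=\mathbb N^Q$ and $W_{n+1}=\Phi(W_n)$. By Lemma 11, this is a computable descending chain of downward-closed sets. By Dickson's lemma it reaches a fixed point $W$, which we detect by comparing consecutive sets. The set $W$ is good, and by monotonicity it contains every good set.

If $k$ strategies are pairwise at distance one from $s$, then $(A_s,\dots,A_s)$ is winning, so $k\,\mathbf e_{A_s}\in W$ by Lemma 8. Conversely, if $k\,\mathbf e_{A_s}\in W$, then the construction in Lemma 9 effectively produces the required strategies. Hence $\mathrm{cap}_d(s)$ is the largest $A_s$-entry among the ideals representing $W$, with $\omega$ read as $\infty$. ∎

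In contrast to positivity of the rate, infinite capacity cannot be recognised in polynomial time.

**Theorem 13.** *For both distances, deciding whether $\mathrm{cap}_d(s)=\infty$ is EXPTIME-hard.*

*Proof.* Consider the following game, given by a nondeterministic finite automaton $\mathcal N$. Eve and Adam alternately write bits, and Eve wins if $\mathcal N$ accepts no prefix of the play. Deciding the winner is EXPTIME-hard, by the usual encoding of alternating polynomial-space machines [4]. Eve writes the configurations, Adam's bits resolve the universal choices, and $\mathcal N$ detects a local error or a rejecting configuration.

The MDP that we construct emits a number $i$ as $\mathsf t^i\mathsf e$. A *random* number has a geometric distribution with full support on $\mathbb N$. A *chosen* number is controlled letter by letter by the strategy, which may also choose $\infty$ by emitting $\mathsf t^\omega$.

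From $s$, a fair coin selects one of two parts, whose initial states have the same label. Each part emits bits, and after every prefix it stops with probability $1/2$.

- The first part emits a play. The strategy chooses Eve's bits, and Adam's bits are uniform. On stopping, it emits $\sharp$, a chosen number, and a random number.
- The second part follows uniformly random transitions of $\mathcal N$, and stops if there are none. On stopping, it emits $\flat$ and a chosen number. In an accepting state, with probability $1/2$, it instead emits $\sharp$, a random number, and a chosen number.

Both parts then enter a sink with a fresh label.

Suppose that Eve wins. Let $\alpha_i$ follow her winning strategy and always choose the number $i$. The sink is reached almost surely, and $i$ can be read from the trace: after $w\sharp$ it is the second number if $w$ is accepted, and the first otherwise. By Lemma 1(2), the $\alpha_i$ are pairwise at distance one.

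Suppose that Adam wins. By König's lemma, there is a finite set $B$ of accepted words such that every play consistent with his winning strategy has a prefix in $B$. So under every strategy, the first part emits $w\sharp$ with positive probability for some $w\in B$.

Assume that $|B|+2$ strategies are pairwise at distance one. Two of them share the same $w$. By Lemma 1(3), they cannot both go on to choose $\infty$ with positive probability. So one of them, say $\alpha$, chooses a finite number $i$ with positive probability.

Under any two other strategies, the second part emits $w\sharp$ and then $i$ with positive probability. By Lemma 1(3) again, one of these two continues with a finite number $j$ with positive probability. The resulting trace also has positive probability under $\alpha$, contradicting Lemma 1(3). Hence the capacity is finite. ∎

## 6 Conclusions

For schedulers that see the secret and the whole history, the leakage of a finite MDP is either linear or at most logarithmic. The two cases can be distinguished in polynomial time, and the rate can be approximated to any precision. The number of strategies that can be perfectly distinguished is computable for both standard distances. These results rest on the division of end components into rigid and flexible ones.

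Our capacity algorithm terminates by Dickson's lemma, and we have proved no elementary bound on its running time. The techniques that placed random population control in EXPTIME [12] may help to close the gap with Theorem 13. We also leave open the finer growth of $I_n(s)$ when the rate is zero, and the case of schedulers that see only part of the state.

## References

1. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford University, 1997.
2. C. Baier and J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
3. F. Biondi, A. Legay, B. F. Nielsen and A. Wąsowski. Maximizing entropy over Markov processes. *J. Log. Algebr. Methods Program.*, 2014.
4. A. Chandra, D. Kozen and L. Stockmeyer. Alternation. *J. ACM*, 1981.
5. K. Chatterjee, L. Doyen, T. A. Henzinger and J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *LMCS*, 2007.
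6. T. Chen and S. Kiefer. On the total variation distance of labelled Markov chains. *CSL-LICS*, 2014.
7. T. Colcombet, N. Fijalkow and P. Ohlmann. Controlling a random population. *LMCS*, 2021. arXiv:1911.01195.
8. J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. Metrics for labelled Markov processes. *Theor. Comput. Sci.*, 2004.
9. D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Communications*, 2018.
10. N. Fijalkow, S. Kiefer and M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *LMCS*, 2020.
11. R. G. Gallager. *Information Theory and Reliable Communication.* Wiley, 1968.
12. H. Gimbert, C. Mascle and P. Totzke. Optimally controlling a random population. arXiv:2411.15181.
13. S. Kiefer and A. P. Sistla. Distinguishing hidden Markov chains. *LICS*, 2016.
14. S. Kiefer and Q. Tang. Comparing labelled Markov decision processes. *FSTTCS*, 2020. arXiv:2009.11643.
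15. S. Kiefer and Q. Tang. Strategies for MDP bisimilarity equivalence and inequivalence. *CONCUR*, 2022.
16. S. Kiefer and Q. Tang. Minimising the probabilistic bisimilarity distance. *CONCUR*, 2024. arXiv:2406.19830.
17. D. Mestel. Quantifying information flow in interactive systems. *CSF*, 2019. arXiv:1905.04332.
18. E. Shemuel, O. Sabag and H. H. Permuter. Finite-state channels with feedback and state known at the encoder. *IEEE Trans. Inf. Theory*, 2024.
19. Q. Tang and F. van Breugel. Deciding probabilistic bisimilarity distance one for labelled Markov chains. *CAV*, 2018.
20. L. Zhao and H. Permuter. Zero-error feedback capacity via dynamic programming. arXiv:0907.1956.

## A Proofs of Section 2

*Proof of Lemma 1.*

(1) Two finite mixtures with positive weights are mutually singular if and only if all pairs of their components are. This proves the claim for $d_{tv}$.

For $d_{pb}$, if all successor pairs have distance one, then every coupling has cost one. If some successor pair has smaller distance, then the product coupling has cost less than one.

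(2) Let $q_n(x)$ be the probability of being outside $U$ after $n$ steps from $x$. As $q_n(x)$ and $q_n(y)$ tend to zero, it suffices to show that
$$1-d(x,y)\le q_n(x)+q_n(y).$$

For $d_{tv}$, restrict both chains to the runs that are in $U$ at time $n$. The resulting trace measures have masses $1-q_n(x)$ and $1-q_n(y)$. Each is a finite mixture, indexed by paths of length $n$. Two components from different sides are mutually singular: either the labels of their paths differ, or the hypothesis applies. So the restricted measures are mutually singular, and the inequality follows.

For $d_{pb}$, we prove the inequality by induction on $n$, for all pairs that are jointly reachable or have different labels. It is trivial when the labels differ. For $n=0$, either both states lie in $U$ and the hypothesis applies, or the right-hand side is at least one. For the induction step, average the inequality for the successor pairs over an optimal coupling.

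(3) For $d_{tv}$, measures with a common atom are not mutually singular. For $d_{pb}$, induction on $n$ with the product coupling gives $1-d_n(x,y)\ge\Pr_x(\{\pi\})\Pr_y(\{\pi\})$ for every $\pi\in L^\omega$. Let $n\to\infty$. ∎
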